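# A Short Proof of a Corrected Semi-Local Convergence Theorem for k-Step Methods with a Frozen Linear Operator

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the semi-local convergence theorem of Argyros and George for $k$-step methods with a frozen linear operator. As printed, it is false: for every $k\ge3$, a linear scalar equation satisfies all its hypotheses while the iterates stay away from the solution. We prove a corrected theorem from the contraction principle and one error estimate. Once scaling misprints are removed, the original hypotheses give existence and uniqueness in the original ball. Convergence in that ball follows under one additional inequality. This inequality is automatic for $k=2$ and for the frozen Newton method, and it follows from an estimate that the original proof uses without justification. Uniqueness in a larger convex set is proved under a center-Lipschitz condition on that set and a bound on its radius.

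**Keywords:** Banach space; frozen operator; semi-local convergence; contraction principle

## 1. Introduction

Throughout, $X$ and $Y$ are Banach spaces, $D\subset X$ is open, and $\mathcal L(X,Y)$ is the space of bounded linear operators. Open and closed balls are written $U(w,t)$ and $\bar U(w,t)$. Given a Fréchet differentiable $F:D\to Y$, we seek a solution $x^*$ of
$$F(x)=0. \tag{1}$$

Newton's method needs a new linear operator at every step. A cheaper alternative keeps one operator for a block of $k$ steps. For $A:D\to\mathcal L(X,Y)$ and $x_0\in D$, put
$$x_n^{(0)}=x_n,\qquad x_n^{(i)}=x_n^{(i-1)}-A(x_n)^{-1}F(x_n^{(i-1)})\quad(1\le i\le k),\qquad x_{n+1}=x_n^{(k)}. \tag{2}$$

The choice $A=F'$ gives the frozen Newton method, which Hernández-Verón, Martínez and Teruel [2] analyzed by recurrence relations. Argyros and George [1, Theorem 1] apply that technique to general $A$, and they treat frozen methods under generalized Lipschitz conditions in [3]. For $k=1$ there is the classical majorant theory of Rheinboldt, Dennis and Yamamoto [4–6]. We know of no other proof, and no earlier correction, of the theorem in [1].

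That theorem cannot be proved at its printed strength, since both its convergence claim and its uniqueness claim have counterexamples (Examples 1 and 2). We therefore prove a corrected version, with the same ball and constants, and identify each added hypothesis.

The proof finds the solution first. The initial block of (2) iterates a contraction, which supplies $x^*$ and places $x_1$ near it. Every later step is then handled by the same local estimate. Both ingredients are classical. For fixed slope iterations see Ahues [7] and Dubin [8], and for the local estimate see Kelley [9, Chapter 5]. Our observation is that the radius in [1] leaves enough room to join the two.

Section 2 states the conditions and compares them with those of [1]. Section 3 gives the proof and the counterexamples, and Section 4 concludes.

## 2. Convergence Conditions

Fix $k\ge1$, positive numbers $\beta,\eta,r,K$, and nonnegative numbers $L,M,\ell,\mu$. Write $A_0=A(x_0)$ and
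$$R=r\eta,\qquad K_2=\max\{K,L\}+M,\qquad \mu_1=\max\{\mu,\ell\},\qquad h=\beta(K_2R+\mu_1).$$
**Condition (C)** requires $B:=U(x_0,R)\subseteq D$ and the following.

**(c1)** $A_0$ is invertible, $\|A_0^{-1}\|\le\beta$ and $\|A_0^{-1}F(x_0)\|\le\eta$.

**(c2)** For $x\in B$, $\ \|A(x)-A_0\|\le L\|x-x_0\|+\ell$.

**(c3)** For $x,y\in B$,
$$\|F'(x)-F'(y)\|\le K\|x-y\|,\qquad \|A(x)-F'(x)\|\le M\|x-x_0\|+\mu .$$

**(c4)** $h+h^k<1$ and
$$r\ge g(h):=\frac{1-h^k}{1-h-h^k}=1+\frac{h}{1-h-h^k}.$$

These conditions follow from those of [1], where $h$ is called $h_0$. There $r$ is the least positive solution of $r=g(h)$, with $h$ depending on $r$. It is also assumed that $h<s$, where $s\in(0,1)$ solves $s^{k-1}+s=1$. This requires $k\ge2$ and gives $h+h^k<1$. Finally, (c3) is assumed on $D_0=D\cap U(x_0,(1-\beta\ell)/(\beta L))$, which contains $B$ because $\beta(LR+\ell)\le h<1$.

In this description we have corrected three scaling misprints: an extra factor $\eta$ in [1, (25)], an extra factor $1/\eta$ in the radius of $D_0$, and a missing $\beta$ in [1, (20)]. All three disappear when $\beta=\eta=1$. This normalization is always reached, without changing $r$ or $h$, by multiplying the norms of $X$ and $Y$ by $1/\eta$ and $\beta/\eta$. Our counterexamples have $\beta=\eta=1$, so they do not depend on the misprints.

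Next set
$$d=\frac{\eta}{1-h},\qquad e=h^kd,\qquad a=\beta(LR+\ell),\qquad b=\beta(2Ke+MR+\mu).$$
The hypothesis that we add for convergence is

**(S)** $\ a+b<1$.

For uniqueness beyond $\bar U(x_0,R)$ we use

**(U)** For some $r^*\ge r$ and $\bar\beta,K_0>0$, the set $D_1=D\cap\bar U(x_0,r^*\eta)$ is convex, $F'(x_0)$ is invertible with $\|F'(x_0)^{-1}\|\le\bar\beta$, and
$$\|F'(x)-F'(x_0)\|\le K_0\|x-x_0\|\quad(x\in D_1),\qquad \bar\beta K_0(r+r^*)\eta<2 .$$

Condition (U) replaces (a4) and (a5) of [1]. It makes explicit what is used in [1, (27)]: the last inequality above, and the center-Lipschitz bound along segments to points of $D_1$.

## 3. Semi-Local Convergence

We use the contraction principle and two other textbook facts.

- *Banach's lemma.* If $\|P^{-1}\|\le\beta$ and $\beta\|Q-P\|\le a<1$, then $Q$ is invertible and $\|Q^{-1}\|\le\beta/(1-a)$.
- *The mean value inequality.* If $u$ (Banach space valued) and $w$ (real valued) are continuous on $[0,1]$, and $u$ is differentiable with $\|u'\|\le w$ on $(0,1)$, then $\|u(1)-u(0)\|\le\int_0^1w$.

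**Lemma 1.** *Under (c4),*
$$d+\frac{h}{1-h}\,e<R,\qquad a\le h,\qquad b<h. \tag{3}$$

**Proof.** The first inequality follows from $R\ge\eta g(h)=d+he/(1-h-h^k)$. The second is immediate. Since $2h^k\le h+h^k<1$, we have $2e<d<R$, which gives the third. ∎

**Lemma 2.** *Let $F(x^*)=0$, let $P\in\mathcal L(X,Y)$ be invertible, and let $z_\theta=x^*+\theta(y-x^*)\in D$ for $0\le\theta\le1$. If $w$ is continuous on $[0,1]$ and $\|P-F'(z_\theta)\|\le w(\theta)$ on $(0,1)$, then*
$$\|y-P^{-1}F(y)-x^*\|\le\|P^{-1}\|\,\|y-x^*\|\int_0^1w(\theta)\,d\theta .$$

**Proof.** Apply the mean value inequality to $u(\theta)=z_\theta-P^{-1}F(z_\theta)$, whose derivative is $P^{-1}(P-F'(z_\theta))(y-x^*)$. ∎

**Theorem 1.** *Assume Condition (C).*

1. *Equation (1) has exactly one solution $x^*$ in $D\cap\bar U(x_0,r\eta)$, and $\|x^*-x_0\|\le d<r\eta$.*
2. *If (S) holds, then Method (2) is well defined, all $x_n^{(i)}$ lie in $U(x_0,r\eta)$, and $x_n\to x^*$. More precisely, with $c=b/(1-a)<1$,*
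$$\|x_n^{(i)}-x^*\|\le c^{(n-1)k+i}\,e\qquad(n\ge1,\ 0\le i\le k). \tag{4}$$
3. *If (U) holds, then $x^*$ is the only solution in $D_1$.*

**Proof.** *Part 1.* By (c3),
$$\|A_0-F'(z)\|\le\mu+KR\le h/\beta\qquad(z\in B).$$
Hence $G(x)=x-A_0^{-1}F(x)$ is $h$-Lipschitz on $B$. It maps $\bar U(x_0,d)\subset B$ into itself, because there $\|G(x)-x_0\|\le hd+\eta=d$. So $G$ has a fixed point $x^*$ in this ball, and $F(x^*)=0$.

If $y\in D\cap\bar U(x_0,R)$ is any solution, then $z_\theta\in B$ for $\theta<1$. Lemma 2 with $P=A_0$ gives $\|y-x^*\|\le h\|y-x^*\|$, so $y=x^*$.

*Part 2.* The first block consists of the points $x_0^{(i)}=G^i(x_0)\in\bar U(x_0,d)$, and $\|x_1-x^*\|\le h^kd=e$. Thus $x_1$ and $x^*$ belong to the convex set
$$V=B\cap\bar U(x^*,e).$$
Let $x,y\in V$. By (c2) and Banach's lemma, $A(x)$ is invertible and $\|A(x)^{-1}\|\le\beta/(1-a)$. By (c3), for every $z\in V$,
$$\|A(x)-F'(z)\|\le\|A(x)-F'(x)\|+K\|x-z\|\le MR+\mu+2Ke=b/\beta .$$
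By Lemma 2, the point $y^+=y-A(x)^{-1}F(y)$ therefore satisfies
$$\|y^+-x^*\|\le c\,\|y-x^*\|. \tag{5}$$
Now $c<1$ by (S), and $c\le h/(1-h)$ by (3). Hence $\|y^+-x^*\|\le e$ and, by (3) again, $\|y^+-x_0\|\le d+ce<R$. That is, $y^+\in V$.

Every step after the first block has the form $y\mapsto y^+$, with $x=x_n$ and $y=x_n^{(i-1)}$. By induction, all these steps are defined and stay in $V$, and (5) yields (4).

*Part 3.* Let $y\in D_1$ be a solution. Lemma 2 with $P=F'(x_0)$ and $w(\theta)=K_0((1-\theta)r+\theta r^*)\eta$ gives
$$\|y-x^*\|\le\tfrac12\bar\beta K_0(r+r^*)\eta\,\|y-x^*\|,$$
so $y=x^*$. ∎

The rest of this section concerns the added hypotheses. We first list cases in which (S) need not be checked.

**Corollary 1.** *Assume Condition (C). Then (S), and hence Part 2 of Theorem 1, holds in each of the following cases:*

*(i) $h\le1/2$;*

*(ii) $\beta\min\{\mu,\ell\}\le(1-h)/2$;*

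*(iii) (c4) also holds with $h'=\beta(K_2R+\mu+\ell)$ in place of $h$;*

*(iv) $\beta(K_2er+\mu_1)<1-h$.*

**Proof.** Case (i) follows from $a+b<2h$. For the other cases, $L+M\le K_2$ gives
$$a+b\le h'+2\beta Ke=h+\beta\min\{\mu,\ell\}+2\beta Ke. \tag{6}$$
Put $q=h^k/(1-h)\in(0,1)$. Then $e=q\eta$, $\beta K\le h/R$, and $r\ge g(h)>h/((1-h)(1-q))$. Consequently,
$$2\beta Ke\le\frac{2hq}{r}<2q(1-q)(1-h)\le\frac{1-h}{2}. \tag{7}$$
Together with (6), this settles (ii).

In case (iii), the same computation applies to $h'$. Since $t^k/(1-t)$ increases on $(0,1)$ and $h\le h'$, it gives $2\beta Ke<(1-h')/2$. Now use (6).

In case (iv), we may assume $h>1/2$ by (i). Then $r>1/(1-h)>2$, so (6) gives $a+b\le h+\beta(\mu_1+K_2er)<1$. ∎

**Remark 1.** These four cases relate to [1] as follows.

- For $k=2$ we have $s=1/2$. So (i) proves the convergence claim of [1] with no added hypothesis.
- Case (ii) does the same for every $k$ when $\mu=0$ or $\ell=0$ is admissible. This includes $A=F'$ and every center-Lipschitz $A$. Lowering $\mu$ or $\ell$ preserves (c4), because $g$ is increasing.
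- By (iii), the convergence claim of [1] becomes true if $\mu_1$ is defined as $\mu+\ell$ instead of $\max\{\mu,\ell\}$. The requirement $\beta(\mu+\ell)<1$ is familiar from the one-step theory [5,6].
- Case (iv) reads $\beta_1\rho_1<1$ in the notation of [1]. Between its displays (15) and (16), that paper passes from the bounds $\beta_1$ on the inverse and $\rho_1$ on the residual to a contraction factor $h_1<1$. This step needs $\beta_1\rho_1\le h_1$, which is not established. Thus (S) holds whenever that step is justified.

**Example 1 (the convergence claim of [1] fails for every $k\ge3$).** For $k\ge3$ we have $s>1/2$. Choose $1/2<m<\bar h<s$ and put $p=2(1-m)\in(0,1)$. On $X=Y=D=\mathbb R$, take
$$x_0=0,\qquad F(x)=px-1,\qquad A(x)=1-m\min\{|x|,1\}.$$
Then $|A(x)-A(0)|\le m$ and $|A(x)-F'(x)|\le\max\{2m-1,1-m\}\le m$. We may therefore take
$$\beta=\eta=1,\qquad \mu=\ell=m,\qquad K=L=M=\kappa:=\frac{\bar h-m}{2g(\bar h)}.$$

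The function $t\mapsto g(m+2\kappa t)-t$ is continuous on $[0,g(\bar h)]$, positive on $[0,1]$, and zero at $g(\bar h)$. Its least positive zero $r$ thus satisfies $r>1$ and $h=m+2\kappa r\le\bar h<s$. Since $F'$ is constant, (a4) and (a5) of [1] hold with $\bar\beta=1/p$, $r^*=r$ and any sufficiently small $K_0>0$. Every hypothesis of [1, Theorem 1] is satisfied.

The solution is $x^*=1/p$, and the first block gives
$$x_1=1+(1-p)+\dots+(1-p)^{k-1}=x^*-\delta\ge1,\qquad \delta=(1-p)^k/p>0 .$$
Whenever $x_n\ge1$, we have $A(x_n)=p/2$, so each step of that block is the reflection $y\mapsto2x^*-y$. By induction, $x_n\in\{x^*-\delta,\,x^*+\delta\}$ for all $n\ge1$. The iterates do not converge to the solution.

Here $h\le\bar h$ and $a+b<2\bar h$, and $\bar h$ can be arbitrarily close to $1/2$. So for $k\ge3$, neither the constant $1$ in (S) nor the constant $1/2$ in Corollary 1(i) can be increased.

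**Example 2 (the uniqueness claim of [1] fails).** Condition (a5) of [1] asks only that $r^*\ge r$ and $\bar\beta K_0r\eta<2$. Let $k\ge2$, $X=Y=\mathbb R$, $x_0=0$, $A\equiv1$ and $\beta=\bar\beta=\eta=1$, and set $K=K_0=L=M=\ell=\mu=2\varepsilon$. For small $\varepsilon>0$, the least solution of $r=g(h)$ lies in $(1,2)$, and $h<s$ and (a5) hold. Both of the following functions then satisfy all the hypotheses of [1].

- On $D=\mathbb R$, the function $F(x)=x-1-\varepsilon x^2$ has two zeros in $D_1$ once $r^*$ is large. So an upper bound on $r^*$ is needed.
- On $D=\mathbb R\setminus\{2\}$, let $F(x)=x-1$ for $x<2$ and $F(x)=x-3$ for $x>2$. With $r^*=3$, all of (U) except convexity holds, and $D_1$ contains two zeros. So a geometric assumption on $D_1$ is needed as well.

## 4. Conclusions

We have shown that Theorem 1 of [1] is false as printed and proved a corrected form. The outcome is as follows.

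1. The proof uses one contraction and one invariant set. It needs no recurrence relations or majorizing sequence, and no separate Cauchy estimate or passage to the limit in the residual.
2. Existence and uniqueness in $D\cap\bar U(x_0,r\eta)$ hold under the original hypotheses, consistently scaled. Uniqueness in $D_1$ holds under (U).
3. Convergence holds in the original ball under (S), with the explicit bound (4). We do not claim that (S) is necessary for each individual equation, but for $k\ge3$ it cannot be omitted and its constant cannot be enlarged.
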